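# Which Extreme-Value Models Are Factor Models? Rigidity under Regular Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor copulas scale to high dimensions because their variables are independent given a few latent factors. We ask which extreme-value copulas have this property. The factor distribution is arbitrary, and the conditional distributions, or links, are assumed to be tame (o-minimal), as are the usual parametric families. With one factor, we prove that an extreme-value copula of dimension $d\ge5$ with an analytic stable tail dependence function and no independent pair becomes asymmetric logistic once one variable is deleted. If there is no boundary mass, then $d-1$ variables are exchangeable. With $K$ factors, under further rank, completeness and differentiability conditions, all but a bounded number of variables follow a frailty model driven by an operator-stable vector. The bound depends only on $K$ and the family of links. For random fields without isolated sites, the same conclusion holds at every site if the links are finite, locally Lipschitz and continuous in the site. We also show that the extreme-value limit of a one-factor model of Krupskii and Béranger requires at least $\lfloor d/2\rfloor$ factors with tame links.

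## 1 Introduction

Joint extremes of temperatures, rainfall or financial losses are now routinely analysed in dozens or hundreds of dimensions. A useful model for such data has few parameters, allows asymmetric dependence, and has a likelihood that can be evaluated. The last requirement is severe for block maxima, since the density of a max-stable distribution is a sum over all partitions of the variables (Castruccio et al., 2016).

Factor copulas (Krupskii and Joe, 2013) suggest a remedy. If the variables are independent given $K$ factors, the density is a $K$-dimensional integral in any dimension. This has motivated the study of their extreme-value limits (Lee and Joe, 2018; Krupskii and Genton, 2018). Most recently, Krupskii and Béranger (2025) obtained asymmetric limits by switching a common additive factor on and off. They fit these limits to block maxima by composite likelihood. As open directions they name multi-factor models, and parsimonious factor models without mass on the boundary of the support.

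Taking maxima, however, can destroy conditional independence given finitely many factors. The familiar max-stable models that have this property are built from positive stable variables (Hougaard, 1986; Tawn, 1990; Fougères et al., 2009; Reich and Shaby, 2012). The question behind the factor approach is whether other links could produce different models.

Partial answers are known. Genest and Rivest (1989) showed that the Gumbel family is the only Archimedean family of extreme-value copulas. This settles one-factor models with identical links of proportional-hazards form. Papastathopoulos and Strokorb (2016) showed that, for max-stable laws with positive continuous densities, conditional independence given observed components implies independence. Mai and Scherer (2014) and Mai (2020) described exchangeable max-stable sequences, where the latent object is an entire stochastic process. The latent linear models of Boulin and Bücher (2026) reduce the dimension of the spectral measure, which is a different kind of factor structure. We know of no earlier classification for a finite number of latent factors with unspecified links.

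In this paper we show that, under regularity conditions, max-stability determines both the form of the links and the type of the factor distribution. Apart from a bounded number of variables, the links are linear in a suitable frailty vector, and that vector is operator stable. One consequence is that, among analytic models with tame links and $d\ge5$, making every pair asymmetric without boundary mass takes exactly two factors.

The proof uses the lower tail, where max-stability gives exact probabilities and the conditional law of the factors is asymptotically normal. The normalising constant of that normal law must factorise in a way that is impossible when too many links are nonlinear in the factors.

Section 2 gives the definitions. Section 3 states the classification and applies a rank bound to additive factor models. Section 4 treats likelihood evaluation, and Section 5 concludes. The longer proofs are in Appendix A.

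## 2 Background

### 2.1 Extreme-value copulas

Let $U=(U_1,\dots,U_d)$ have uniform margins. Its copula is an extreme-value (EV) copula if
$$
\Pr(U_1\le e^{-x_1},\dots,U_d\le e^{-x_d})=e^{-\ell(x)},\qquad \ell(tx)=t\ell(x),\quad t>0,\ x\in[0,\infty)^d .
$$
The stable tail dependence function can then be written as $\ell(x)=\mathrm E\max_i x_iW_i$, with $W_i\ge0$ and $\mathrm EW_i=1$ (de Haan, 1984). The model has *no boundary mass* if, almost surely, the $W_i$ are all positive or all zero.

Subscripts on $\ell$ denote partial derivatives. For index sets $A,B$ we write $\nabla_A\ell=(\ell_i)_{i\in A}$ and $\ell_{AB}=(\ell_{ij})_{i\in A,j\in B}$. A set of $K$ indices is called a $K$-set. The function $\ell$ is convex, with $0\le\ell_i\le1$ and $\ell_{ij}\le0$ for $i\ne j$.

We call $\ell$ *$K$-regular* if it is real analytic on $(0,\infty)^d$ and $\det\ell_{AB}\not\equiv0$ for all disjoint $K$-sets $A,B$. For $K=1$, the second condition says that no two variables are independent. Indeed, independence of $U_i$ and $U_j$ means that $W_iW_j=0$ almost surely, which gives $\ell_{ij}\equiv0$. The converse follows by passing to the bivariate margin.

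### 2.2 Factor representations

A *$K$-factor representation* of $\ell$ consists of a random vector $\Theta$, with an arbitrary law $\mu$ on a set $T\subset\mathbb R^K$, and *links* $R_i:[0,\infty)\times T\to[0,\infty]$ such that
$$
e^{-\ell(x)}=\mathrm E\exp\Big\{-\sum_{i=1}^dR_i(x_i,\Theta)\Big\}.\tag{1}
$$
Each link is nondecreasing and left-continuous in $x$, with $R_i(0,\theta)=0$. Thus the $U_i$ are independent given $\Theta$, and $R_i(x,\theta)=-\log\Pr(U_i\le e^{-x}\mid\Theta=\theta)$.

Some regularity is necessary, because one real number can measurably encode the whole vector $U$. We call the representation *tame* if $T$ and the functions $e^{-R_i}$ are definable in an o-minimal expansion of the real exponential field (van den Dries, 1998). By Speissegger (1999), this covers functions built in finitely many steps from algebraic operations, $\exp$, $\log$, normal distribution functions, Student distribution functions with fixed degrees of freedom, inversion and case distinctions. The Gaussian, Student, Gumbel, Clayton, Frank and Joe links are all tame. No monotonicity in $\theta$ is assumed.

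The *multiplicity* of a tame representation is the least $L\ge1$ with the following property. For every $K$-set $D$, every $x_D$ and almost every $\tau\in\mathbb R^D$, the equations
$$
\partial_xR_j(x_j,\theta)=\tau_j,\qquad j\in D,
$$
have at most $L$ solutions $\theta$. It is finite by o-minimality. If the links come from one definable parametric family, it is bounded independently of $d$ and of the parameters.

The representation is *complete* if, for every set $C$ of $K+1$ indices and every bounded measurable $g$, the identity $\mathrm E\{g(\Theta)\mid U_j,\ j\notin C\}=0$ implies $g(\Theta)=0$ almost surely. This is an identifiability condition on the factors.

### 2.3 Operator-stable frailty models

For a $K\times K$ matrix $\Lambda$, put $t^\Lambda=\exp(\Lambda\log t)$. A possibly degenerate random vector $S\in\mathbb R^K$ is strictly operator stable with exponent $\Lambda$ (Sharpe, 1969) if
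$$
t_1^\Lambda S+t_2^\Lambda S'\overset d=(t_1+t_2)^\Lambda S,\qquad t_1,t_2>0,
$$
where $S'$ is an independent copy of $S$. An *operator-stable frailty model* has factor $S$ and links
$$
R_i(x,S)=c_ix+\langle a_i,x^\Lambda S\rangle,\qquad c_i\ge0,\ a_i\in\mathbb R^K.\tag{2}
$$
The links are required to be almost surely nondecreasing, to tend to zero as $x\downarrow0$, and to give uniform margins. With $\psi(u)=-\log\mathrm Ee^{-\langle u,S\rangle}$, formula (1) becomes
$$
\ell(x)=\sum_ic_ix_i+\psi\Big(\sum_ix_i^{\Lambda^\top}a_i\Big).\tag{3}
$$
Stability makes $t\mapsto\ell(tx)$ additive, so (3) defines an EV copula. The model of Reich and Shaby (2012) has $c_i=0$, a scalar exponent and independent frailties.

## 3 Extreme-value models with finitely many factors

### 3.1 Classification

We begin with a single factor, for which completeness is not needed.

**Theorem 1.** *Let $d\ge5$. Suppose that $\ell$ is real analytic on $(0,\infty)^d$, that no two variables are independent, and that $\ell$ has a tame one-factor representation. Then there is a set $G$ of $d-1$ variables whose stable tail dependence function is*
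$$
\sum_{i\in G}(1-a_i)x_i+\Big\{\sum_{i\in G}(a_ix_i)^p\Big\}^{1/p},\qquad p>1,\quad a_i\in(0,1].\tag{4}
$$
*If there is no boundary mass, then every $a_i$ equals one, and these variables have an exchangeable Gumbel copula.*

**Proof:** See Appendix A.6. □

With several factors, the stable frailty becomes operator stable.

**Theorem 2.** *Let $\ell$ be $K$-regular, with a tame and complete $K$-factor representation of multiplicity $L$. Suppose that, as functions of $x$, the links are finite, continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. Put*
$$
N=(K+1)\{K(K+1)/2+L-1\},
$$
*and let $d\ge N+2K+1$. Then there are a set $G$ of at least $d-N$ variables and a strictly operator-stable vector $S=S(\Theta)\in\mathbb R^K$, with exponent $\Lambda$, such that almost surely*
$$
R_i(x,\Theta)=c_ix+\langle a_i,x^\Lambda S\rangle,\qquad x>0,\ i\in G,
$$
*for some $c_i\ge0$ and $a_i\in\mathbb R^K$. In particular, the margin on $G$ has the form (3).*

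**Proof:** See Appendix A.7. □

In a spatial model, every site has arbitrarily close neighbours. This removes the exceptional variables, as well as the tameness, rank and completeness conditions.

**Theorem 3.** *Let $\mathcal S$ be a metric space without isolated points, and let $T\subset\mathbb R^K$ be open. Let the uniform variables $U_s$, $s\in\mathcal S$, be independent given $\Theta\in T$. Suppose that their links $R_s(x,\theta)$ are finite, continuous in $s$, and locally Lipschitz in $(x,\theta)\in(0,\infty)\times T$. Then all finite-dimensional copulas are EV copulas if and only if there is a strictly operator-stable $S=S(\Theta)\in\mathbb R^K$ such that each $R_s(\cdot,\Theta)$ almost surely has the form (2).*

**Proof:** See Appendix A.8. □

**Remark 1:** Two factors achieve what Theorem 1 rules out for one. Take $1<p_1<p_2$ and distinct weights $w_i\in(0,1)$. Two independent positive stable frailties give the logistic mixture
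$$
\ell(x)=\Big\{\sum_i(w_ix_i)^{p_1}\Big\}^{1/p_1}+\Big[\sum_i\{(1-w_i)x_i\}^{p_2}\Big]^{1/p_2},\tag{5}
$$
which has no boundary mass. Its $(i,j)$ margin at $(1,\varepsilon)$ is $1+w_i^{1-p_1}w_j^{p_1}\varepsilon^{p_1}/p_1+o(\varepsilon^{p_1})$, so every pair is asymmetric. For $d\ge14$, this model satisfies the assumptions of Theorem 2 with $K=2$ and $L=1$.

**Remark 2:** An exceptional variable in Theorem 1 is to be expected. A nested logistic model with one outer variable and $d-1$ inner variables is conditionally independent given the inner frailty. We do not claim that its outer link is tame, or that $N$ in Theorem 2 is optimal.

### 3.2 Additive factor models

In classical factor analysis, off-diagonal blocks of the covariance matrix have rank at most $K$ (Anderson and Rubin, 1956). The Hessian of $\ell$ obeys the same restriction. Thus $K$-regularity asks that each such block use all the factors.

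**Proposition 1.** *Suppose that $\ell$ has a tame $K$-factor representation and is $C^2$ near $z\in(0,\infty)^d$. Then $\operatorname{rank}\ell_{AB}(z)\le K$ for all disjoint $A,B$.*

**Proof:** See Appendix A.2. □

Krupskii and Béranger (2025) consider $X_i=Z_i+\alpha_i^{-1}V_0\mathbf 1(Z_i^*>c_i)$, where $(Z,Z^*)$ is Gaussian and independent of $V_0$. We take $V_0$ to be unit exponential. When all the $Z_i$ and $Z_i^*$ are independent, $X$ has a one-factor copula with tame links.

**Corollary 1.** *Let all the $Z_i$ and $Z_i^*$ be independent standard normal variables, with $\alpha_i=\alpha>0$ and $c_i=c\in[-\infty,\infty)$. Then every tame representation of the EV limit of $X$ has at least $\lfloor d/2\rfloor$ factors. The same holds for almost every Hüsler–Reiss model, and for almost every parameter value in Propositions 2 and 4 of Krupskii and Béranger (2025).*

**Proof:** Let $\zeta=\Phi(-c)$. By Proposition 2 of that paper, the limit has spectral variables $W_i=\zeta^{-1}e^{\alpha Z_i-\alpha^2/2}\mathbf 1(Z_i^*>c)$. If $F$ is their common distribution function, then $\ell(x)=\int_0^\infty\{1-\prod_kF(v/x_k)\}\,dv$; see also Mai (2020). With $r(w)=wF'(w)/F(w)$, for $i\neq j$,
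$$
-x_ix_j\ell_{ij}(x)=\int_0^\infty r(v/x_i)\,r(v/x_j)\prod_kF(v/x_k)\,dv .
$$
Take disjoint $A,B$ of size $\lfloor d/2\rfloor$, and let $x_A=x_B$ have distinct entries. The right side is then the Gram matrix of the functions $r(\cdot/x_i)$, $i\in A$. These are linearly independent, because $r(v/x)/r(v/x')$ has order $v^{\log(x/x')/\alpha^2}$ as $v\to\infty$. Proposition 1 gives the first claim.

In each of the three families, $\det\ell_{AB}(x)$ is analytic in the parameters on the connected open set where the variogram or correlation matrices are nondegenerate. Each such set contains one of the models just treated, so the determinant is nonzero almost everywhere. □

The choice $\Theta=U$ gives a tame representation with $d$ factors, so the order of this bound is sharp.

## 4 Inference

The models singled out by the classification have a tractable full likelihood for block maxima. The following elementary observation extends the recursion for the logistic model (Shi, 1995).

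**Proposition 2.** *Fix $K$. In model (3), suppose that $\psi$ is finite near $u(x)=\sum_ix_i^{\Lambda^\top}a_i$. Given $e^{-\ell(x)}$, the vectors $\partial u/\partial x_i$ and the derivatives of $\psi$ at $u(x)$ up to order $d$, the density of $(-\log U_i)_{i\le d}$ at $x$ can be computed with $O(d^{2K})$ arithmetic operations.*

**Proof:** The density is
$$
e^{-\sum_ic_ix_i}\Big[\prod_{i=1}^d\big(c_i-\langle\partial u/\partial x_i,\nabla\rangle\big)\,e^{-\psi}\Big]\{u(x)\}.
$$
The product is a polynomial of degree at most $d$ in the $K$ components of $\nabla$. Expanding it one factor at a time takes $O(d^{K+1})$ operations. The identity $\nabla e^{-\psi}=-e^{-\psi}\nabla\psi$ gives the $O(d^K)$ required Taylor coefficients of $e^{\psi\{u(x)\}-\psi}$ recursively, at a cost of $O(d^K)$ each. □

For example, model (5) has $d+2$ parameters, asymmetry in every pair, no boundary mass, and an exact likelihood computable in polynomial time.

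## 5 Conclusion

Under the conditions of Theorems 1–3, new link families do not produce new max-stable factor models, except in a bounded number of variables. What remains to be chosen is the exponent $\Lambda$, the operator-stable law and the coefficients $c_i,a_i$. Within this class, two factors already combine asymmetry, absence of boundary mass and a tractable likelihood.

The classification does not cover singular models such as the Marshall–Olkin limits. For $K\ge2$, we do not know whether the rank and completeness conditions can be removed from Theorem 2. Approximate factor representations are also a separate question.

## A Appendix

### A.1 Two preliminary lemmas

For $t\ge1$ and $z\in(0,\infty)^d$, put
$$
\rho_{i,t}(y,\theta)=t^{-1}R_i(ty,\theta),\qquad
\pi_{t,z}(d\theta)=\exp\Big\{t\ell(z)-t\sum_i\rho_{i,t}(z_i,\theta)\Big\}\mu(d\theta).
$$
By (1), $\pi_{t,z}$ is the law of $\Theta$ given $U\le e^{-tz}$. All points $z$ below lie in a fixed cube $(0,\bar y)^d$, and $\ell$ is differentiable at them. Call $\theta$ *typical* for $(t,z)$ if $\sum_i\rho_{i,t}(z_i,\theta)\le\ell(z)+1$ and
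$$
\rho_{i,t}(y,\theta)\ge\rho_{i,t}(z_i,\theta)+\ell_i(z)(y-z_i)-2t^{-1/2}\quad\text{for all }i\text{ and all }y\in[0,\bar y].\tag{6}
$$

**Lemma 1.** *The $\pi_{t,z}$-probability of the typical points tends to one as $t\to\infty$, uniformly in $z$.*

**Proof:** The first condition fails with probability at most $e^{-t}$. For fixed $y$, formula (1) and convexity of $\ell$ give
$$
\int e^{-t\{\rho_{i,t}(y,\theta)-\rho_{i,t}(z_i,\theta)\}}\pi_{t,z}(d\theta)\le e^{-t\ell_i(z)(y-z_i)} .
$$
By Markov's inequality, the inequality in (6) holds at this $y$, with error $t^{-1/2}$, outside a set of probability at most $e^{-\sqrt t}$. Take a union bound over the multiples of $t^{-1/2}$ in $[0,\bar y]$. Monotonicity in $y$ and $\ell_i\le1$ extend the inequality to all $y$, with error $2t^{-1/2}$. □

We use two consequences of (6). Let $P_{i,t}(w,\theta)$ be the least minimiser of $\rho_{i,t}(y,\theta)+(y-w)^2/2$ on $[0,\bar y]$. This is Moreau's proximal map, and the minimiser exists by lower semicontinuity. Comparing it with $y=z_i$ shows that, for typical $\theta$,
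$$
|P_{i,t}(w,\theta)-z_i|\le2|w-z_i-\ell_i(z)|+2t^{-1/4}.\tag{7}
$$
If also $|\partial_y^2\rho_{i,t}(\cdot,\theta)|\le\kappa$ on a fixed neighbourhood of $z_i$, then taking $y=z_i\pm t^{-1/4}$ gives, for large $t$,
$$
|\partial_y\rho_{i,t}(z_i,\theta)-\ell_i(z)|\le(2+\kappa)t^{-1/4}.\tag{8}
$$

We need the following standard facts (van den Dries, 1998, Chapters 3, 4 and 7).

- A definable function on an open subset of $\mathbb R^n$ is $C^r$, for any fixed $r$, outside a closed definable set of dimension less than $n$. Such sets are null and nowhere dense.
- Definable maps do not increase dimension. For a definable map on a set of dimension $n$, the points with infinite fibres form a set of dimension less than $n$, and the finite fibres have bounded size.
- Every nonempty definable set $X$ satisfies the *frontier inequality* $\dim(\bar X\setminus X)<\dim X$.

**Lemma 2.** *Let $g_t$, $t\ge1$, be a definable family of functions from an open subset of $\mathbb R^n$ to $[0,\infty]$. Outside a closed definable set of dimension less than $n$, every point has a neighbourhood on which $g_t$ either converges in $C^6$ or tends uniformly to infinity.*

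We call the points outside this set *good*.

**Proof:** Put $\varepsilon=1/t$. The points $(\varepsilon,u)$ near which $g$ is neither $C^6$ nor identically infinite form a set of dimension at most $n$. By the frontier inequality, its closure meets $\{\varepsilon=0\}$ in dimension less than $n$. Every other $u$ has a ball $V$ around it such that $g$ is $C^6$ or identically infinite on some cylinder $(0,\varepsilon_0)\times V$.

In the first case, let $h$ be the arctangent of $g$ or of a $u$-derivative of order at most six. The frontier of the graph of $h$ has dimension at most $n$. Hence, outside a lower-dimensional set of $u$, the set of limit values of $h$ at $(0,u)$ is finite. It is also connected, being a decreasing intersection of compact intervals. So $h$ extends continuously to $\varepsilon=0$.

Remove also the boundaries of the sets where these extensions equal $\pm\pi/2$. Near each remaining point, $g_t$ and each of its derivatives either converge uniformly or tend uniformly to $\pm\infty$. If $g_t$ stays bounded, no derivative can diverge, as is seen by integrating a divergent derivative of lowest order. □

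### A.2 Proof of Proposition 1

Passing to subsets, assume that $|A|=|B|=r$ and $\det\ell_{AB}(z)\ne0$. Put
$$
w=z_A+\nabla_A\ell(z),\qquad P_t(\theta)=\{P_{i,t}(w_i,\theta)\}_{i\in A}.\tag{9}
$$
For every $y$ in a small ball $J$ around $z_A$, the implicit function theorem gives a point $z'$ with $z'_A=y$ and $z'_A+\nabla_A\ell(z')=w$. It is obtained by adjusting the coordinates in $B$. By Lemma 1 and (7), the distance from $y$ to $P_t(T)$ tends to zero.

Thus $\{0\}\times J$ lies in the frontier of $\{(1/t,P_t(\theta)):t\ge1,\ \theta\in T\}$. This definable set has dimension at most $K+1$, so $r\le K$. □

### A.3 Local structure of the links

In Sections A.3–A.5, $\ell$ is $K$-regular, the representation is tame with multiplicity $L$, and $d\ge3K+2$. This holds in both Theorem 1 and Theorem 2.

**Lemma 3.** *There are an open box $O=\prod_iO_i$, on which all the minors in the definition of $K$-regularity are nonzero, and balls $J_1,\dots,J_{L'}\subset\mathbb R^K$, with $1\le L'\le L$. For large $t$, there are injective definable maps $\theta_t^k:J_k\to T$ with disjoint images, called patches, such that:*

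(a) *$\rho_{i,t}\{y,\theta_t^k(\eta)\}$ converges to a function $f_i^k(y,\eta)$ in $C^6$ near $\bar O_i\times\bar J_k$;*

(b) *for all $z\in O$, every typical point lies in a patch;*

(c) *there are $C^5$ maps $\eta^k:O\to J_k$ with $\ell_i(z)=\partial_yf_i^k\{z_i,\eta^k(z)\}$ for all $i$;*

(d) *for every $K$-set $D$ and $z\in O$, the map $\eta\mapsto\{\partial_yf_j^k(z_j,\eta)\}_{j\in D}$ is a diffeomorphism near $\bar J_k$.*

**Proof:** *Step 1: coordinates.* Choose a point $z^0$ at which all the minors are nonzero, and a $K$-set $A$. Define $w$ and $P_t$ by (9) at $z^0$.

The pairs $(1/t,\eta)$ for which $P_t^{-1}(\eta)$ is infinite form a set of dimension at most $K$. By the frontier inequality, each $\eta$ outside a nowhere dense set has a neighbourhood over which the fibres are finite for large $t$. List the finite fibres lexicographically as $\theta_t^l(\eta)$, with $l$ in a bounded range. Put $f_{i,t}^l(y,\eta)=\rho_{i,t}\{y,\theta_t^l(\eta)\}$, with the value $\infty$ where $\theta_t^l$ is undefined. Lemma 2 applies to these functions.

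Near $z^0$, the equation $z_A+\nabla_A\ell(z)=w$ can be solved for any $K$ coordinates outside $A$. On its solution manifold, $z\mapsto(z_j,z_A)$ is therefore a submersion for each $j\notin A$. Move $z^0$ along this manifold so that the fibres near $z_A^0$ are finite for large $t$, and so that $(z_j^0,z_A^0)$ is good for every $f_{j,t}^l$ with $j\notin A$.

Take a small closed ball $J$ around $z_A^0$. By (7), for $z$ in a small box $O$ around $z^0$ and large $t$, all typical points have the form $\theta_t^l(\eta)$ with $\eta\in J$. An index $l$ for which some $f_{j,t}^l$ diverges contributes no typical points, and we discard it. For the other indices, $f_{j,t}^l\to f_j^l$ in $C^6$ near $\bar O_j\times J$, for all $j\notin A$.

*Step 2: the links in $A$.* Choose $K$-sets $A',B$ such that $A,A',B$ are disjoint, and consider the equations
$$
\partial_yf_j^l(z_j,\eta)=\ell_j(z),\qquad j\in A'.\tag{10}
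$$
Fix the coordinates outside $B$ so that $(z_i,\eta)$ is good for almost every $\eta$, for all $i\in A$ and all $l$. The left side of (10) is then a fixed smooth map of $\eta$. Its critical values form a null set by Sard's theorem, and so do its values at the exceptional $\eta$. The right side is a local diffeomorphism in $z_B$.

Hence there is $z^1\in O$ at which every solution $\eta\in J$ of (10) is nondegenerate, with $(z_i^1,\eta)$ good for all $i\in A$. There are finitely many solutions $(l,\eta)$. Small balls around them, disjoint for each $l$, define the patches. By (8) and compactness, (b) holds for $z$ near $z^1$. After discarding patches on which a link in $A$ diverges, (a) holds as well.

*Step 3: the remaining equations.* On each patch, (10) has a unique solution $\eta^k(z)$ for $z$ near $z^1$. Pass to a smaller box on which, for each $k$, the system in (c) either holds everywhere or fails at every point of the closure. In the second case, (8) and compactness show that the patch has no typical points for large $t$, and we discard it.

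For disjoint $K$-sets $D,B$, differentiating (c) gives
$$
\ell_{DB}=(V_D^k)^\top\,\partial\eta^k/\partial z_B,\tag{11}
$$
where $V_D^k$ has columns $\partial_y\nabla_\eta f_j^k$, $j\in D$. Both factors are therefore invertible. Shrinking the balls and the box gives (d), and (8) preserves (b).

Finally, for large $t$, the map $\theta\mapsto\{\partial_xR_j(tz_j,\theta)\}_{j\in D}$ sends every patch onto a set containing a fixed neighbourhood of $\nabla_D\ell(z)$. So there are at most $L$ patches. There is at least one by Lemma 1. □

We now use the first patch and drop its superscript. Put
$$
v_i=\partial_y\nabla_\eta f_i,\qquad \omega_i=\partial_y\nabla_\eta^2f_i,
$$
evaluated at $\{z_i,\eta(z)\}$. By (11), any $K$ of the vectors $v_i$ are independent. Also, for any $K$-set $B$, the coordinates outside $B$ together with $\eta$ form a local coordinate system.

By (c), the differential of $\ell(z)-\sum_if_i\{z_i,\eta(z)\}$ is $-\langle\sum_i\nabla_\eta f_i,d\eta\rangle$. On a smaller box there is thus a $C^5$ function $I$ such that, at $\eta=\eta(z)$,
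$$
\ell(z)=I(\eta)+\sum_if_i(z_i,\eta),\qquad \nabla I(\eta)+\sum_i\nabla_\eta f_i(z_i,\eta)=0.\tag{12}
$$
Let $H=\nabla^2I+\sum_i\nabla_\eta^2f_i$. Differentiating the second identity gives $H\,\partial\eta/\partial z_i=-v_i$. Hence $H$ is invertible, and
$$
\ell_{ij}=\mathbf 1(i=j)\,\partial_y^2f_i-v_i^\top H^{-1}v_j.\tag{13}
$$

The same argument shows that $\nabla^2\ell-\operatorname{diag}(\partial_y^2f_i^k)$ has rank $K$ for every patch. Border an invertible off-diagonal $K\times K$ block by row and column $i$. The vanishing of the resulting determinant determines the diagonal entry. Therefore $\partial_y^2f_i^k\{z_i,\eta^k(z)\}$ does not depend on $k$.

### A.4 A bound on curvature

A *group* is a set $C$ of $K+1$ indices. Up to scale, it has a unique nontrivial relation $\sum_{i\in C}\lambda_iv_i=0$. Call $C$ *flat* at $z$ if $\sum_{i\in C}\lambda_i\omega_i=0$, and *curved* otherwise. The notion is analogous to the statistical curvature of Efron (1975). The next lemma is the main step of the proof.

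**Lemma 4.** *Let $C_1,\dots,C_q$ be disjoint groups that are curved at $z^*\in O$ and leave at least $K$ indices unused. Then $q\le K(K+1)/2+L-1$. If $K=1$, then $q\le1$.*

**Proof:** Let $D$ be an unused $K$-set, and put $\eta^*=\eta(z^*)$. For each $m$, holding $\sum_{i\in C_m}\nabla_\eta f_i(z_i,\eta^*)$ fixed defines a curve through $z^*_{C_m}$, whose tangent is the relation $\lambda$ of that group. Parametrise it regularly by $u_m$ near zero. Keeping the unused coordinates fixed, we obtain points $z(u)$, $u=(u_1,\dots,u_q)$.

By (12) and the invertibility of $H$, we have $\eta\{z(u)\}=\eta^*$ for small $u$. Consequently $\nabla_D\ell$ and $V_D$ do not depend on $u$, and $\ell\{z(u)\}$ is a sum of functions of the individual $u_m$. Moreover,
$$
H(u)=H(0)+\sum_mH_m(u_m),\qquad H_m(0)=0,\qquad H_m'(0)\ne0,\tag{14}
$$
where the last statement expresses that $C_m$ is curved.

*Step 1: a normal limit.* On the patches, define a statistic that does not depend on $u$:
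$$
\xi_t(\theta)=\sqrt t\,\{\partial_y\rho_{j,t}(z_j^*,\theta)-\ell_j(z^*)\}_{j\in D}.
$$
Fix $z=z(u)$, and obtain $z'$ by adding $h/\sqrt t$ to $z_D$, where $|h|\le1$. By (8) and Lemma 3, there is $\varepsilon_t\to0$ such that all typical points for $z$, or for any such $z'$, lie in
$$
T_t=\bigcup_k\{\theta_t^k(\eta):|\eta-\eta^k(z)|\le\varepsilon_t\}.
$$
Apply Taylor's formula, (13), and the agreement of the second derivatives between patches. Uniformly on $T_t$,
$$
\log\frac{d\pi_{t,z'}}{d\pi_{t,z}}=-\langle h,\xi_t\rangle-\tfrac12h^\top\Sigma(u)h+o(1),\qquad \Sigma(u)=V_D^\top H(u)^{-1}V_D .
$$
Since $\pi_{t,z'}(T_t)\to1$, we obtain $\int_{T_t}e^{-\langle h,\xi_t\rangle}d\pi_{t,z}\to e^{h^\top\Sigma(u)h/2}$. The limit is log-convex and $\Sigma(u)$ is invertible, so $\Sigma(u)$ and $H(u)$ are positive definite. By the continuity theorem for moment generating functions, $\xi_t$ converges in law to $\mathcal N\{0,\Sigma(u)\}$ under $\pi_{t,z(u)}$.

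*Step 2: factorisation.* Restrict $u$ to a product grid with $n_0$ values in each direction. Pass to a sequence $t\to\infty$ along which, for each grid point and each $k$, the law of $\xi_t$ under the restriction of $\pi_{t,z(u)}$ to patch $k$ converges weakly. The limits add up to a normal law, so they have densities $g_u^k$.

Suppose that $u$ and $u'$ differ only in coordinate $m$. Since $\ell\{z(u)\}$ is additive, the log-likelihood ratio of $\pi_{t,z(u')}$ to $\pi_{t,z(u)}$ does not depend on the other coordinates of $u$. On patch $k$, parts (a) and (d) of Lemma 3 express it as $t\phi_t(\xi/\sqrt t)$, where $\phi_t$ converges in $C^2$ near zero. It therefore equals
$$
\kappa_t+\langle\beta_t,\xi\rangle+Q(\xi)+o(1)
$$
locally uniformly in $\xi$, for a fixed quadratic form $Q$. Along a further subsequence, one of two cases occurs.

- The pair $(\kappa_t,\beta_t)$ converges. Then $g_{u'}^k$ equals $g_u^k$ times a positive function of $(u_m,u_m',\xi)$, almost everywhere.
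- Its norm tends to infinity and its direction converges. Then, off at most a hyperplane, the likelihood ratio tends locally uniformly to zero or infinity. Hence $g_u^kg_{u'}^k=0$ almost everywhere.

Fix a point $\xi$ at which these finitely many relations hold and the sums $\sum_kg_u^k$ equal the normal densities. Colour each grid point $u$ by the set $\{k:g_u^k(\xi)>0\}$.

The product Ramsey theorem (Erdős, 1964) states that, for $n_0$ large in terms of $q$ and $L$, every colouring of the grid with $2^L$ colours has a monochromatic product subgrid with $L+1$ values in each direction. On this subgrid, each $g_u^k(\xi)$ either vanishes or is a product of positive functions of the $u_m$. By (14), the normal density at $\xi$ is $\sqrt{\det H(u)}$ times such a product. Hence, on the subgrid,
$$
F(u):=\sqrt{\det H(u)}=\sum_k\prod_m\varphi_{km}(u_m),\qquad\varphi_{km}>0,\tag{15}
$$
with at most $L$ terms.

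*Step 3: one factor.* Suppose that $K=1$ and $q=2$. For distinct $a_i>0$, the functions $\sqrt{a_i+\cdot}$ have different branch points and so are linearly independent. The analytic function $\det(\sqrt{a_i+b_j})_{i,j\le L+1}$ is therefore not identically zero. Since $H_1$ and $H_2$ take all values near zero, we can choose the original grid so that all minors of order $L+1$ of the matrix $F(u_1,u_2)$ are nonzero. This contradicts (15).

*Step 4: general $K$.* Use the grid $\{\varepsilon,2\varepsilon,\dots,n_0\varepsilon\}^q$. Fix $u$ in the monochromatic subgrid. Let $u^m$ be a subgrid point differing from $u$ only in coordinate $m$, and let $u^{mn}$ combine the changes in coordinates $m\ne n$. By (14), the symmetric matrices
$$
\Delta_m=H(u)^{-1/2}\{H(u^m)-H(u)\}H(u)^{-1/2}
$$
have norms of exact order $\varepsilon$. Expanding the log-determinant gives
$$
\frac{F(u^{mn})}{F(u)}-\frac{F(u^m)F(u^n)}{F(u)^2}=-\tfrac12\operatorname{tr}(\Delta_m\Delta_n)+O(\varepsilon^3).
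$$
By (15), the left side is $\operatorname{Cov}(Y_m,Y_n)$. Here $Y_m=\varphi_{km}(u^m_m)/\varphi_{km}(u_m)$, and $k$ is drawn with probability proportional to $\prod_m\varphi_{km}(u_m)$.

The $q$ vectors $(\Delta_m/\sqrt2,\ Y_m-\mathrm EY_m)$ lie in a Euclidean space of dimension at most $K(K+1)/2+L-1$. Their norms are at least a constant times $\varepsilon$, and their mutual inner products are $O(\varepsilon^3)$. For small $\varepsilon$ they are linearly independent, which proves the bound. □

### A.5 Flat sets of variables

Since being curved is an open condition, we may shrink $O$ so that each group is flat throughout $O$ or curved throughout $O$.

**Lemma 5.** *Let $|G|\ge2K$, and suppose that all groups in $G$ are flat. Then there are a matrix $M$, a vector $\beta$, and analytic functions $\gamma_i:(0,\infty)\to\mathbb R$ and $b_i:(0,\infty)\to\mathbb R^K$, $i\in G$, such that*
$$
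yb_i'(y)=M^\top b_i(y),\qquad y\gamma_i'(y)=\langle b_i(y),\beta\rangle,\tag{16}
$$
*and, for every group $C\subset G$,*
$$
\det\big[\ell_i(x)-\gamma_i(x_i),\ b_i(x_i)^\top\big]_{i\in C}=0,\qquad x\in(0,\infty)^d.\tag{17}
$$
*At some point $z^*\in O$, any $K$ of the vectors $b_i(z_i^*)$ are independent.*

**Proof:** Work near a point $z^*\in O$, and take disjoint $K$-sets $D,D'\subset G$. Flatness gives a linear map $\Gamma(z)$ from vectors to symmetric matrices such that $\omega_i=\Gamma v_i$ for all $i\in G$. This map is a function of $(z_D,\eta)$, and also a function of $(z_{D'},\eta)$. Since $z_D$, $z_{D'}$ and $\eta$ vary independently, it depends on $\eta$ alone.

It follows that all the functions $\phi=\partial_yf_i(y,\cdot)$, for $i\in G$ and $y$ near $z_i^*$, solve the linear system
$$
\nabla^2\phi=\Gamma(\eta)\nabla\phi
$$
on a ball around $\eta(z^*)$. Integrating along rays shows that a solution is determined by its value and gradient at the centre. Every solution is therefore an affine function of the $K$ solutions $\sigma=\{\partial_yf_j(z_j^*,\cdot)\}_{j\in D}$, which form local coordinates for $\eta$. Hence, near $z^*$,
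$$
\ell_i(z)=\gamma_i(z_i)+\langle b_i(z_i),\sigma\rangle,\qquad i\in G,\tag{18}
$$
with differentiable coefficients. Any $K$ of the $b_i$ are independent, because the same is true of the $v_i$.

Let $\mathcal E=\sum_jz_j\,\partial/\partial z_j$. Homogeneity gives $\mathcal E\ell_i=0$, that is,
$$
z_i\gamma_i'+\langle z_ib_i',\sigma\rangle+\langle b_i,\mathcal E\sigma\rangle=0 .
$$
The equations for $i\in D$ give $-\mathcal E\sigma=M\sigma+\beta$, where $M$ and $\beta$ depend only on $z_D$. Using $D'$ instead shows that they are constant. Substituting back gives (16), since $z_i$ and $\sigma$ vary independently.

The differential equations (16) extend $b_i$ and $\gamma_i$ analytically to $(0,\infty)$. Identity (17) holds near $z^*$ by (18), and hence everywhere by analyticity. □

### A.6 Proof of Theorem 1

For $K=1$, a pair $\{i,j\}$ is flat exactly when $\omega_i/v_i=\omega_j/v_j$. As $d\ge5$, Lemma 4 excludes two disjoint curved pairs. Hence these ratios agree on a set $G$ of $d-1$ indices, and Lemma 5 applies.

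Write $M=p-1$, so that $b_i(y)=b_iy^{p-1}$ with constants $b_i\ne0$. If $p\ne1$, then $\gamma_i(y)=c_i+\beta b_i(y)/(p-1)$. If $p=1$, then $\gamma_i(y)=c_i+\beta b_i\log y$, and (17) forces $\beta=0$ because the $\ell_i$ are bounded. In both cases, (17) gives a function $\tilde\sigma$ such that
$$
\ell_i(x)=c_i+b_ix_i^{p-1}\tilde\sigma(x),\qquad i\in G,\ x\in(0,\infty)^d .
$$
For distinct $i,j,k$, both $\ell_{ik}$ and $\ell_{jk}$ are negative on $O$. Thus the $b_i$ have a common sign, which we may take to be positive.

Let $m_p(x_G)$ be the power mean of order $p$ with weights proportional to $b_i$, read as a geometric mean when $p=0$. Its level sets are connected. The last display therefore shows that $\ell-\sum_{i\in G}c_ix_i$ depends on $x_G$ only through $m_p$. Letting the remaining coordinate tend to zero and using homogeneity, we find that the margin on $G$ is
$$
\sum_{i\in G}c_ix_i+\kappa\,m_p(x_G)
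$$
for a constant $\kappa$.

If $\kappa=0$, $p=1$ or $p\le0$, the bivariate margins are linear, which means independence. Here we use that, for $p\le0$, the mean tends to zero with any one coordinate. If $0<p<1$ and $\kappa\ne0$, the first derivatives are unbounded. Hence $p>1$, and $\kappa>0$ by convexity.

The derivative in $x_i$ tends to $c_i$ as $x_i\downarrow0$, so
$$
c_i=\mathrm E\big[W_i\mathbf 1(W_j=0\text{ for all }j\in G\setminus\{i\})\big]\ge0 .
$$
Normalising the margins gives (4). Without boundary mass, every $c_i$ is zero. □

### A.7 Proof of Theorem 2

We first record a lemma that is also used for Theorem 3. Its hypothesis (19) is a multivariate form of strong infinite divisibility with respect to time (Mai and Scherer, 2014).

**Lemma 6.** *Let $R_s(x)$, $x>0$, be finite, nonnegative, continuous random functions, indexed by $s$ in any set. Suppose that, in finite-dimensional distributions and for an independent copy $R'$,*
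$$
\{R_s(t_1x)+R'_s(t_2x)\}_{s,x}\overset d=\{R_s((t_1+t_2)x)\}_{s,x},\qquad t_1,t_2>0.\tag{19}
$$
*If the variables $R_s(x)$ span a space of dimension at most $K$ modulo constants, then they have the form (2), with a strictly operator-stable $S$ that is a function of $R$.*

**Proof:** By (19), each finite collection of these variables is infinitely divisible on the positive orthant. It is therefore distributed as a nonnegative drift plus a sum of Poisson jumps (Sato, 1999). The drift of $R_s(x)$ is additive in $x$, so it equals $c_sx$ with $c_s\ge0$.

Put $\tilde R_s(x)=R_s(x)-c_sx$. Linear combinations of these variables have finite-variation Lévy measures and zero drift, so a constant combination is zero. Their span $\mathcal V$ thus has dimension at most $K$.

For $Y=\sum_k\lambda_k\tilde R_{s_k}(x_k)$, the variable $Y_t=\sum_k\lambda_k\tilde R_{s_k}(tx_k)$ has as its law the $t$-th convolution power of the law of $Y$. In particular, $Y=0$ implies $Y_t=0$. So $Y\mapsto Y_t$ is a well-defined linear map of $\mathcal V$. These maps are continuous and multiplicative in $t$.

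In a basis $S$ of $\mathcal V$, they therefore have the form $S\mapsto t^\Lambda S$. Writing $\tilde R_s(1)=\langle a_s,S\rangle$ gives (2), and (19) gives strict operator stability. If $\dim\mathcal V<K$, we pad $S$ with zeros. □

Now take a maximal family of disjoint curved groups. Since $d\ge N+2K+1$, Lemma 4 shows that it has at most $N/(K+1)$ members. The set $G$ of unused indices has at least $d-N\ge2K+1$ elements, and all its groups are flat. Apply Lemma 5, and let $\tilde\gamma_i$ and $\tilde b_i$ be antiderivatives of $\gamma_i$ and $b_i$.

*The links are affine in a common vector.* Let $C\subset G$ be a group. On a dense open set of $x_C$, the vectors $b_i(x_i)$ span $\mathbb R^K$, and the level sets of $\sum_{i\in C}\tilde b_i(x_i)$ are curves. By (17), $\ell-\sum_{i\in C}\tilde\gamma_i(x_i)$ is constant along each curve, whatever the other coordinates are.

Apply (1) at two points of a curve and use completeness. It follows that $\sum_{i\in C}\{R_i(x_i,\Theta)-\tilde\gamma_i(x_i)\}$ is almost surely the same at both points. Differentiate along the curves at a countable dense set of points, and use continuity. Almost surely, (17) then holds for all $x$ with $\partial_xR_i(x_i,\Theta)$ in place of $\ell_i(x)$.

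Take disjoint $K$-sets $D,D'\subset G$. Define $S^\circ=S^\circ(\Theta)$ by requiring
$$
\partial_xR_i(x,\Theta)=\gamma_i(x)+\langle b_i(x),S^\circ\rangle\tag{20}
$$
for $i\in D$ and $x=z_i^*$. The determinant identity for $D\cup\{i\}$ gives (20) for all $x$ when $i\in G\setminus D$. The identity for $D'\cup\{i\}$ then gives it when $i\in D$.

*The vector has full dimension.* Suppose that $\langle e,S^\circ\rangle$ were constant for some $e\ne0$. Move $z_D$ from $z_D^*$ so that $\sum_{j\in D}\tilde b_j(z_j)$ moves in the direction $e$. By (20), $\sum_{j\in D}R_j$ changes deterministically. The change in $\ell$ is then independent of the other coordinates, contradicting $\det\ell_{DD'}(z^*)\ne0$.

Thus (20) is integrable at zero for $K+1$ affinely independent values of $S^\circ$. Hence $\gamma_i$ and $b_i$ are integrable at zero, and we choose their antiderivatives to vanish there.

*Stability.* By (16), $b_i(tx)=t^{M^\top}b_i(x)$ and $\gamma_i(tx)=\gamma_i(x)+\langle b_i(x),\beta_t\rangle$, where $\beta_t=\int_1^t\tau^M\beta\,d\tau/\tau$. Integrating (20) gives
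$$
R_i(tx,\Theta)=t\tilde\gamma_i(x)+\langle\tilde b_i(x),S_t\rangle,\qquad S_t=t\,(t^MS^\circ+\beta_t).
$$
Homogeneity of the margin on $G$ now yields
$$
\mathrm Ee^{-\langle u,S_t\rangle}=\big(\mathrm Ee^{-\langle u,S_1\rangle}\big)^t<\infty,\qquad u=\sum_{i\in G}\tilde b_i(x_i).
$$
These values of $u$ include an open set, so they determine the laws. Therefore $S_{t_1}+S'_{t_2}\overset d=S_{t_1+t_2}$, which gives (19). Lemma 6 completes the proof. □

### A.8 Proof of Theorem 3

Sufficiency was shown in Section 2.3. Conversely, max-stability gives
$$
\mathrm E\exp\Big\{-\sum_kR_{s_k}(tx_k,\Theta)\Big\}=\Big[\mathrm E\exp\Big\{-\sum_kR_{s_k}(x_k,\Theta)\Big\}\Big]^t
$$
for distinct sites. As $\mathcal S$ has no isolated points, dominated convergence extends this to repeated sites. We thus obtain all joint moments of the bounded variables $e^{-R_s(tx,\Theta)}$, and (19) follows.

Put $n=K+1$. Choose any $n$ pairs $(s_k,x_k)$, and let $Y(t,\theta)=\{R_{s_k}(tx_k,\theta)\}_{k\le n}$. The set $\mathcal Z=\{Y(n+2,\theta):\theta\in T\}$ is null in $\mathbb R^n$, being a locally Lipschitz image of an open subset of $\mathbb R^{n-1}$.

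Let $t_0,\dots,t_n$ be independent and uniform on $(0,1)$, and put $t_{n+1}=n+2-\sum_{j\le n}t_j$. Let $\Theta_0,\dots,\Theta_{n+1}$ be independent copies of $\Theta$, independent of the $t_j$. By (19),
$$
\sum_{j=0}^{n+1}Y(t_j,\Theta_j)\in\mathcal Z\quad\text{almost surely}.
$$
Fix the $\Theta_j$ and $t_{n+1}$, and regard the sum as a locally Lipschitz function of $(t_1,\dots,t_n)$. By the area formula, its Jacobian vanishes almost everywhere:
$$
\det\big[\partial_tY(t_j,\Theta_j)-\partial_tY(t_0,\Theta_0)\big]_{j=1}^n=0 .
$$
So the $n+1$ independent, identically distributed vectors $\partial_tY(t_j,\Theta_j)$, $0\le j\le n$, are almost surely affinely dependent. Their common law is therefore carried by an affine hyperplane.

Hence there are $\lambda\ne0$ and a constant $b$ such that, almost surely, $\langle\lambda,\partial_tY(t,\Theta)\rangle=b$ for almost every $t\in(0,1)$. Uniform margins give $Y(0+,\Theta)=0$, so $\langle\lambda,Y(1,\Theta)\rangle=b$. Any $K+1$ of the variables $R_s(x,\Theta)$ are thus linearly dependent modulo constants, and Lemma 6 applies. □
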